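\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,bbm}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage[margin=0.9in]{geometry}

\newcommand{\cset}{\mathbb C}
\newcommand{\hset}{\mathbb H}
\newcommand{\tset}{\mathbb T}
\newcommand{\ep}{\varepsilon}
\newcommand{\One}{\mathbbm{1}}
\newcommand{\mm}{{\mathbf{m}}}
\newcommand{\eb}{{\mathbf{e}}}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\YY}{\mathcal Y}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\GL}{GL}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\begin{document}
\title{Hadamard Extensions to First Order, and the Identifiability of Mixtures of Product Distributions up to the Parameter Count}
\author{Claude}
\date{Autonomous unpublished manuscript}
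\maketitle

\begin{abstract}
A mixture of $k$ product distributions on alphabets of sizes $q_1\le\dots\le q_n$ cannot be identified if it has more parameters than statistics. We show that generically this is the only obstruction to local identifiability, provided $q_1\cdots q_{n-1}\ge Knq_n$ for an absolute constant $K$. Equivalently, all secant varieties of these Segre varieties have the expected dimension. This proves the conjecture of Abo, Ottaviani and Peterson for all formats that stay a factor $O(n)$ away from the unbalanced range. In particular, a generic $q_1\times q_2\times q_3$ tensor with $q_1q_2\ge 3Kq_3$ has the expected rank. Generic global identifiability is thereby decided for every $k$ but one, and we also treat that value when it is below the threshold and there are many observables.
\end{abstract}

\section{Introduction}\label{sec:intro}
A \emph{format} is a list of integers $2\le q_1\le\dots\le q_n$ with $n\ge3$. We attach to it
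\[ V=\cset^{q_1}\otimes\dots\otimes\cset^{q_n},\qquad N=\prod_i q_i,\qquad d=1+\sum_i(q_i-1). \]
Let $x=x^1\otimes\dots\otimes x^n\ne0$ be a product tensor. We write $x^{-i}$ for $x$ with the $i$th factor deleted. The $i$th \emph{fiber} through $x$ is the subspace obtained by letting $x^i$ range over $\cset^{q_i}$. The sum of the $n$ fibers is the tangent space $T(x)$ to the set of product tensors, and has dimension $d$.

Let $\mm=(\mm_1,\dots,\mm_n)$, where $\mm_i$ is a $q_i\times k$ matrix with nonzero columns $\mm_i^j$.

\begin{defn}
The Hadamard Extension $\hset(\mm)$ is the $N\times k$ matrix with columns $x_j=\mm_1^j\otimes\dots\otimes\mm_n^j$. The \emph{first-order extension} of $\mm$ is the subspace $\tset(\mm)=T(x_1)+\dots+T(x_k)$.
\end{defn}

If each $\mm_i$ has two rows, the first being the all-ones vector $\One$, then $\hset(\mm)$ is the matrix studied by Gordon and Schulman~\cite{GS21}. The statistics of a mixture with components $\mm$ and weights $\pi$ are $\hset(\mm)\pi$. The rank of $\hset(\mm)$ therefore governs the recovery of $\pi$ when $\mm$ is known. When both are unknown the relevant object is $\tset(\mm)$, the image of the differential of $(\mm,\pi)\mapsto\hset(\mm)\pi$. Section~\ref{sec:motivation} describes this application and the earlier work. It raises two questions, in which ``generic'' means outside a proper algebraic subset.

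(1) Is $\dim\tset(\mm)=\min\{N,kd\}$ for every $k$ and generic $\mm$? If so, the format is called \emph{nondefective}.

(2) Does a generic sum of $k$ product tensors determine its summands? If so, the format is called \emph{$k$-identifiable}. This requires $k\le N/d$.

Our main result concerns the first question. Its proof occupies Sections~\ref{sec:sums}--\ref{sec:main}.

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ such that every format with $q_1\cdots q_{n-1}\ge Knq_n$ is nondefective. In particular a generic tensor of such a format has rank $\lceil N/d\rceil$.
\end{theorem}

A hypothesis of this kind is needed. The following formats are known to be defective: $(3,4,4)$; $(3,q,q)$ with $q$ odd; $(2,2,q,q)$; and the \emph{unbalanced} formats, those with $q_n\ge 2+\prod_{i<n}q_i-\sum_{i<n}(q_i-1)$. Abo, Ottaviani and Peterson~\cite{AOP09} conjectured that there are no others. Every format with $q_1\cdots q_{n-1}\le q_n$ is unbalanced, so the hypothesis of Theorem~\ref{thm:main} is sharp up to the factor $Kn$. For each $n$, including $n=3$, it holds for all but a vanishing fraction of the formats with $q_n\le q$, as $q\to\infty$. It also holds for thin formats such as $(p,q,q)$ with $3K\le p\le q$.

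The second question is taken up in Section~\ref{sec:unique}.

\begin{theorem}\label{thm:ident}
\begin{enumerate}[label=(\alph*)]
\item\label{ida} A format as in Theorem~\ref{thm:main} is $k$-identifiable for all $k\le N/d-1$.
\item\label{idb} A format with $N\ge50d^4$ is $k$-identifiable for all $k<N/d$.
\end{enumerate}
\end{theorem}

Part~\ref{ida} follows from Theorem~\ref{thm:main} and a theorem of Massarenti and Mella. Part~\ref{idb} confirms, in its range, the conjecture of Chiantini, Ottaviani and Vannieuwenhoven~\cite{COV14}. For alphabets of bounded size that range omits only finitely many formats. We do not settle either conjecture in full, and we have not tried to optimize $K$, which is large.

The dimension of $\tset(\mm)$ was already known to be as expected when $kd$ is not within about $d^2$ of $N$~\cite{BC23}. The difficulty is to close this window. We do so by moving a few of the $x_j$ to a position where their tangent spaces have exactly one dependency. In the limit the lost dimension returns as a vector that we are partly free to choose, and Rado's theorem lets us choose many such vectors independently. This closes any window that is small compared with $k$, and settles the formats with $N\ge200d^3$. No format with $n=3$ is among these. For the remaining formats we must first shrink the window, which we do by an expansion estimate and by repeating the same device at a sequence of scales.

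\section{Some Theory for Generic Sums of Subspaces}\label{sec:sums}
The group $G=\GL(q_1)\times\dots\times\GL(q_n)$ acts irreducibly on $V$. A \emph{configuration} is a list $\ZZ=(Z_1,\dots,Z_s)$ of subspaces of $V$. Two members have the same \emph{type} if they are translates under $G$. A \emph{position} of $\ZZ$ is a tuple $(g_1,\dots,g_s)\in G^s$, and the \emph{span} in that position is $\sum g_iZ_i$.

\begin{defn}
The \emph{excess} of $\ZZ$ is $\ep(\ZZ)=\sum\dim Z_i-\dim V$. We call $\ZZ$ \emph{independent} if its generic span is a direct sum, \emph{spanning} if its generic span is $V$, and \emph{good} if it is one or the other.
\end{defn}

The dimension of a sum of subspaces is lower semicontinuous. So to show that $\ZZ$ is good, one position, or one limit of positions, is enough. All tangent spaces have the same type. A format is thus nondefective when the configuration of $k$ tangent spaces is good for all $k$, and only $k=\lfloor N/d\rfloor$ and $k=\lceil N/d\rceil$ need to be checked.

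The next two lemmas adapt the stationarity argument of \AA dlandsvik~\cite{Adl87} and of Blomenhofer and Casarotti~\cite{BC23} to several types. Fix a subspace $Y\subseteq V$ and let $F(\ZZ)=Y+\sum g_iZ_i$, in generic position. Let $\Lambda(\ZZ)$ be the set of vectors that belong to $F(\ZZ)$ for generic positions. It is a fixed subspace, with $Y\subseteq\Lambda(\ZZ)\subseteq F(\ZZ)$.

\begin{lemma}\label{lem:stat}
Obtain $\ZZ'$ from $\ZZ$ by adding one member of each type that occurs in $\ZZ$. If a subspace $Z$ satisfies $\dim(Z\cap F(\ZZ))=\dim(Z\cap F(\ZZ'))$, then $Z\cap F(\ZZ)=Z\cap\Lambda(\ZZ)$.
\end{lemma}
\begin{proof}
In a generic position of $\ZZ'$, all the copies of $\ZZ$ inside $\ZZ'$ give the same intersection with $Z$, namely $Z\cap F(\ZZ')$. Hence $Z\cap F(\ZZ)$ is unchanged when one $g_i$ is replaced by a new generic element. Replacing the $g_i$ one after another, we see that it does not depend on the generic position.
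\end{proof}

\begin{lemma}\label{lem:coarse}
\begin{enumerate}[label=(\alph*)]
\item\label{coa} If $\ZZ$ is not spanning even after $z$ members of each of its types are added, then any given subspace of dimension $z$ meets the generic span of $\ZZ$ trivially.
\item\label{cob} Let $D$ be the maximum and $\Sigma$ the sum of the dimensions of the types in $\ZZ$. If $|\ep(\ZZ)|>D\Sigma$ then $\ZZ$ is good.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{coa} Take $Y=0$, and form $\ZZ_j$ by adding $j$ members of each type, for $0\le j\le z$. The subspace $\Lambda(\ZZ_j)$ is $G$-invariant and proper, hence zero. For $Z$ of dimension $z\ge1$, the $z+1$ numbers $\dim(Z\cap F(\ZZ_j))$ are therefore less than $z$. They are nondecreasing, so two consecutive ones agree. By Lemma~\ref{lem:stat} these two are zero, and then so is the first.

\ref{cob} If $\ep(\ZZ)<-D\Sigma$, apply~\ref{coa} to a member of each type. If $\ep(\ZZ)>D\Sigma$, delete $D$ members of each type, or all of them if there are fewer. What remains has positive excess. Were $\ZZ$ not spanning, \ref{coa} would show that what remains is independent, which is impossible.
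\end{proof}

\section{Absorbers, and a Proof of Theorem~\ref{thm:main} for $N\ge200d^3$}\label{sec:abs}

\begin{defn}
Let $Z_1,\dots,Z_\ell$ have total dimension $z$. An \emph{absorber} for this list is a pair of subspaces $Z^-\subset Z^+$ with $\dim Z^-=z-1$ and $\dim Z^+\ge z+1$, such that $Z^-+\cset y$ is a limit of direct sums $\bigoplus g_iZ_i$ for every $y\in Z^+\setminus Z^-$.
\end{defn}

The name is borrowed from the absorbing method in combinatorics~\cite{RRS06}. Suppose $\ZZ$ contains $t$ disjoint copies of the list. Let $\ZZ^-$ be the result of replacing each copy by $Z^-$, and define $\ZZ^+$ likewise. Then
\begin{equation}\label{eq:shift} \ep(\ZZ^-)=\ep(\ZZ)-t,\qquad \ep(\ZZ^+)\ge\ep(\ZZ)+t. \end{equation}

\begin{lemma}\label{lem:absorb}
If $\ZZ^-$ is independent and $\ZZ^+$ is spanning, then $\ZZ$ is good.
\end{lemma}
\begin{proof}
Give $\ZZ^-$ and $\ZZ^+$ the same generic position. Let $U$ be the quotient of $V$ by the span of $\ZZ^-$; it has dimension $u=t-\ep(\ZZ)$. Let $E_1,\dots,E_t\subseteq U$ be the images of the copies of $Z^+$, and $E_S=\sum_{i\in S}E_i$. By genericity $\dim E_S$ depends only on $|S|$, and by submodularity it is a concave function of $|S|$. Since $E_{[t]}=U$,
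\begin{equation}\label{eq:concave} \dim E_S\ge |S|\,u/t. \end{equation}
Rado's theorem~\cite{Rad42}, in its deficiency form, says that generic vectors $y_i\in E_i$ span a space of dimension $\min_S(\dim E_S+t-|S|)$. By~\eqref{eq:concave} this is at least $\min\{u,t\}$. Adjoin a lift of $y_i$ to the $i$th copy of $Z^-$. The result is a limit of positions of $\ZZ$, and its span has dimension at least $\dim V-u+\min\{u,t\}=\dim V+\min\{0,\ep(\ZZ)\}$.
\end{proof}

We construct absorbers as follows. Suppose the translates $Z_i(\tau)$ vary continuously with $\tau$, and $Z^-=\sum Z_i(0)$ has dimension $z-1$. Suppose also that for $\tau\ne0$ the sum $\sum Z_i(\tau)$ contains a vector tending to some $y\notin Z^-$. Then that sum is direct for small $\tau\ne0$, and it tends to $Z^-+\cset y$.

The first example is the analogue of the degeneration of two skew lines used by Hartshorne and Hirschowitz~\cite{HH82}. Write $V=A\otimes B\otimes C$, where $B$ and $C$ are the last two factors, and put
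\[ h=\dim A=\prod_{i\le n-2}q_i,\qquad e=\sum_{i\le n-2}(q_i-1). \]
For a product tensor $x=a\otimes b\otimes c$, call $a\otimes B\otimes c$ a \emph{$B$-fiber}, $a\otimes b\otimes C$ a \emph{$C$-fiber}, and their sum the \emph{cross} at $x$.

\begin{lemma}\label{lem:cross}
If $e\ge2$, the cross at $x$ and $T(x)$ form an absorber for one $B$-fiber and one $C$-fiber.
\end{lemma}
\begin{proof}
The two fibers through $x$ meet in a line, and the cross has codimension $e$ in $T(x)$. Move the $C$-fiber to $a(\tau)\otimes b\otimes C$, where $a(\tau)$ is a curve of product tensors with $a(0)=a$. The sum then contains $\tau^{-1}(a(\tau)-a)\otimes b\otimes c$. The limits of these vectors represent every class of $T(x)$ modulo the cross.
\end{proof}

Absorbers for tangent spaces come from the defective formats $(2,2,2,2)$ and $(3,4,4)$.

\begin{lemma}\label{lem:gadget}
Suppose $n\ge5$ or $q_{n-2}\ge5$. For some $\ell\in\{3,5\}$ there is an absorber $(\Gamma^-,\Gamma^+)$ for $\ell$ tangent spaces, with $\dim\Gamma^\pm=\ell d\pm1$.
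\end{lemma}
\begin{proof}
We take $\Gamma^-=\sum_{r\le\ell}T(x_r)$, with the $x_r$ in a small subspace $V_0=\bigotimes U_i$. If $U_i'$ is a complement of $U_i$ in $\cset^{q_i}$, then
\[ T(x_r)=(T(x_r)\cap V_0)\oplus\bigoplus_i U_i'\otimes x_r^{-i}. \]
In both cases below, $x_1^{-i},\dots,x_\ell^{-i}$ are linearly independent for every $i$. So all dependencies among the $T(x_r)$ occur inside $V_0$. Moreover, for nonzero $u'\in U_i'$, a vector $u'\otimes y$ with $y\in\bigotimes_{i'\ne i}U_{i'}$ lies in $\Gamma^-$ only if $y\in\Span\{x_r^{-i}\}$.

\emph{Case $n\ge5$.} In the first four factors let $x_1,x_2,x_3$ be $y_1=\eb_0^{\otimes4}$, $y_2=\eb_1^{\otimes4}$ and $y_3=(\eb_0+\eb_1)^{\otimes4}$. In all other factors let them be $\eb_0$. View $(\cset^2)^{\otimes4}$ as the functions of $\xi\in\{0,1\}^4$. The three tangent spaces consist of the functions supported on Hamming weight $|\xi|\le1$, those supported on $|\xi|\ge3$, and the affine functions. Up to scale, the only affine function vanishing on weight $2$ is $|\xi|-2$. So there is exactly one dependency, $|\xi|-2=u_1+u_2$, with $u_1,u_2$ in the first two tangent spaces.

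For $r=1,2$ move the fifth factor of $x_r$ to $\eb_0+\tau\mu_r\eb_1$. The sum of the tangent spaces then contains $(\mu_1u_1+\mu_2u_2)\otimes\eb_1\otimes\eb_0\otimes\dots\otimes\eb_0$. The functions $y_1,y_2,y_3,u_1,u_2$ are linearly independent, so these vectors add two dimensions to $\Gamma^-$. They define $\Gamma^+$.

\emph{Case $n\le4$.} If $n=4$ give all the points the same first factor, which we suppress. Choose $a_1,\dots,a_5\in\cset^3$ with every three independent. In $\cset^3\otimes\cset^4\otimes\cset^4$ put $x_r=a_r\otimes\eb_r\otimes\eb_r$ for $r\le4$, and $x_5=a_5\otimes\One\otimes\One$. View tensors as $4\times4$ arrays with entries in $\cset^3$. For distinct $r,s\le4$ let $\phi_{rs}=\phi_{sr}$ be the functional that kills $a_r,a_s$ and equals $1$ at $a_5$. The first four tangent spaces form a direct sum, consisting of the arrays whose $(r,s)$ entry is killed by $\phi_{rs}$ for all $r\ne s$.

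An element of $T(x_5)$ has entries $a'+(p_r+p'_s)a_5$. It lies in that direct sum if and only if $p_r+p'_s=-\phi_{rs}(a')$ for all $r\neq s$. By symmetry $p-p'$ is then constant, so we may take $p'=p$. The resulting system has at most one solution $p$, and has one exactly when
\[ \phi_{12}+\phi_{34},\qquad \phi_{13}+\phi_{24},\qquad \phi_{14}+\phi_{23} \]
agree at $a'$. These are the differentials at $a_5$ of $\phi_{12}\phi_{34}$, $\phi_{13}\phi_{24}$ and $\phi_{14}\phi_{23}$. The differences of these quadratic forms are nonzero multiples of the equation of the unique conic through $a_1,\dots,a_5$, which is nonsingular. So the permitted $a'$ form a two-dimensional space. The choice $a'=a_5$ gives the zero array, and there is exactly one dependency.

For this dependency $a'$ is not a multiple of $a_5$, so the matrix $\Psi=(p_r+p_s)_{r,s}$ is not constant off the diagonal. Hence $\Psi$ is outside the span of $\One\otimes\One$ and the $\eb_r\otimes\eb_r$. Moving $a_5$ to $a_5+\tau a''$ puts $a''\otimes\Psi$ into the sum of the tangent spaces. Let $a''$ range over a complement of $\cset^3$ in $\cset^5\subseteq\cset^{q_{n-2}}$ to define $\Gamma^+$.
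\end{proof}

\begin{prop}\label{prop:cubic}
Every format with $N\ge200d^3$ is nondefective.
\end{prop}
\begin{proof}
Lemma~\ref{lem:gadget} applies, since otherwise $N\le16d^2$. Let $\ZZ$ consist of $k$ tangent spaces with $|kd-N|<d$, and form $\ZZ^\pm$ with $t=34d^2\le k/5$. For these configurations $D\Sigma\le(5d+1)(6d+1)\le33d^2$, because $d\ge4$. By~\eqref{eq:shift} and Lemma~\ref{lem:coarse}\ref{cob}, $\ZZ^-$ is independent and $\ZZ^+$ is spanning. Apply Lemma~\ref{lem:absorb}.
\end{proof}

\section{Combinatorics of Tiles}\label{sec:tiles}
In this section we assume $e\ge2$, $q_n\ge4$, and the hypothesis of Lemma~\ref{lem:gadget}. We keep $A$ fixed and vary the last two factors. Let $B_0=\cset^{\min\{4,q_{n-1}\}}$ and $C_0=\cset^4$. A \emph{block} is a space $A\otimes B\otimes C$ with $B\supseteq B_0$ and $C\supseteq C_0$. We always write $v=\dim B$ and $w=\dim C$. Lemmas~\ref{lem:stat}, \ref{lem:coarse}, \ref{lem:absorb} and~\ref{lem:cross} did not use the ordering of the $q_i$, so they hold in every block.

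\begin{defn}
Take subspaces $P\subseteq A\otimes B_0$, $Q\subseteq A\otimes C_0$ and $Z_0\subseteq A\otimes B_0\otimes C_0$, with $Z_0\supseteq P\otimes C_0+Q\otimes B_0$. In each block they determine the \emph{tile}
\[ Z=Z_0+P\otimes C+Q\otimes B. \]
Its \emph{$C$-shadow} is the tile $P\otimes C$, and its \emph{$B$-shadow} is the tile $Q\otimes B$.
\end{defn}

A \emph{tile configuration} is one that uses only the following eight types: tangent spaces, crosses, $B$-fibers, $C$-fibers, $\Gamma^-$, $\Gamma^+$, and the two shadows of $\Gamma^-$, which are also those of $\Gamma^+$. This list is closed under taking nonzero shadows. Each of these types satisfies
\begin{equation}\label{eq:size} \dim P\le5,\qquad 0\le\dim Z-w\dim P\le5(e+v), \end{equation}
and the same with the roles of $B$ and $C$ exchanged.

Let $C=\bigoplus_j C_j$ with $w_j=\dim C_j$. If a tile is positioned with $C_0$ inside $C_j$, we say that its \emph{home} is $j$. The tile is then the direct sum of the tile of the same type in $A\otimes B\otimes C_j$ and of its $C$-shadows in the other summands.

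When all $w_j\ge4$, we \emph{cut} a tile configuration $\ZZ$ along $C$ by assigning homes proportionally: of the $s$ tiles of any one type, the number with home $j$ differs from $sw_j/w$ by less than $1$. The $j$th \emph{piece} $\ZZ_j$ consists of the tiles with home $j$ and the $C$-shadows of the other tiles. Cutting along $B$ is defined symmetrically. This is the splitting method of Strassen~\cite{Str83} and of~\cite{AOP09}.

\begin{lemma}\label{lem:cut}
If all the pieces are independent, or all are spanning, then so is $\ZZ$. Furthermore
\[ \Big|\ep(\ZZ_j)-\frac{w_j}{w}\,\ep(\ZZ)\Big|\le40(e+v). \]
\end{lemma}
\begin{proof}
The positions that respect the homes form an irreducible family, which induces every position of each piece. A generic one therefore puts all the pieces in generic position at once, and its span is the direct sum of theirs. For the estimate, each tile contributes $w_j\dim P$ to the total dimension of $\ZZ_j$, and a further $\dim Z-w\dim P$ if its home is $j$. Now use~\eqref{eq:size} for each of the eight types.
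\end{proof}

\begin{lemma}\label{lem:medium}
A tile configuration with $|\ep(\ZZ)|\ge\Delta:=2000(e+v)(e+v+w)$ is good.
\end{lemma}
\begin{proof}
By~\eqref{eq:size} and Lemma~\ref{lem:coarse}\ref{cob}, it suffices that $|\ep(\ZZ)|>200(e+v+w)^2$. This settles the case $w\le2(e+v)$. Otherwise cut along $C$ with $e+v\le w_j\le2(e+v)$. Each $\ep(\ZZ_j)$ has the sign of $\ep(\ZZ)$, and its absolute value is at least $2000(e+v)^2-40(e+v)>200(e+v+w_j)^2$.
\end{proof}

We next reduce the window from $\Delta$ to $v^2$ when there are many fibers. Let $M\ge1000$ be an absolute constant, large enough for the next two lemmas. Constants implied by $O(\cdot)$ are absolute and do not depend on $M$.

\begin{defn}\label{def:rich}
A tile configuration is \emph{rich} if
\begin{enumerate}[label=(\roman*)]
\item its block satisfies $v\ge M$ and $hv^2\ge M(e+v)(e+v+w)$, so that also $h\ge M$;
\item it has at least $hv/100$ members that are $B$-fibers, and at least $hv/100$ that are $C$-fibers;
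\item at most $hv/M$ of its tiles have $\dim P>1$.
\end{enumerate}
\end{defn}

Given a position, let $\Pi\subseteq A\otimes B$ be the sum of the translated spaces $P$ of all the tiles. The expansion estimate says that a subspace which contains $\Pi$ and meets every $a\otimes B$ must be disproportionately large. Its proof uses a dimension count of the kind familiar from generic quiver representations~\cite{Sch92}. Put $\eta=1/1600$.

\begin{lemma}\label{lem:expand}
Let $\ZZ$ be rich and in generic position, and suppose that the sum $\Pi$ is direct, of codimension $\omega$. Let $\Pi\subseteq W\subseteq A\otimes B$, with $\dim(W\cap(a\otimes B))\ge\alpha$ for every product tensor $a\in A$.
\begin{enumerate}[label=(\alph*)]
\item\label{exa} If $\alpha\ge(1-2\eta)v$ then $\codim W\le(v-\alpha)/(2\eta)$.
\item\label{exb} If $\alpha<(1-2\eta)v$ then $\dim(W/\Pi)\ge(1+\eta)\frac{\alpha}{v}\,(\omega-v/\eta^2)$.
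\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\alpha$ and $\dim W$. The conditions on $W$ are closed and the Grassmannian is complete, so the positions that admit such a $W$ form a closed set. It is therefore enough to prove the bounds in one position in which $\Pi$ has codimension $\omega$.

Let $\eb_1,\dots,\eb_h$ be the standard product basis of $A$, and call $\eb_i\otimes B$ a \emph{row}. By the construction in Lemma~\ref{lem:gadget}, a space $P$ of dimension greater than $1$ lies in $A_0\otimes B_0$ for a coordinate box $A_0\subseteq A$. This box has one side of length $3$ or at most four sides of length $2$, and its other sides have length $1$. There are at least $h/81$ disjoint boxes of that shape. Each accommodates $\lfloor v/4\rfloor\ge v/7$ such spaces independently, on disjoint coordinates of $B$. So all of them fit independently into $16\lceil7h/M\rceil=O(h/M)$ rows.

Use one-dimensional spaces $P$ to fill these rows exactly. At least $hv/200$ one-dimensional spaces are left. Spread them as evenly as possible over the other rows, generically within each row. Each of these rows receives at least $v/400=4\eta v$ of them, and at most $v$ because $\omega\ge0$. In this position
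\[ \Pi=\bigoplus_i\eb_i\otimes B_i, \]
where $(B_i)$ is a generic tuple of subspaces of $B$, of codimensions $\delta_i\le(1-4\eta)v$ with $\sum\delta_i=\omega$.

This $\Pi$ is invariant under the diagonal torus of $\prod_{i\le n-2}\GL(q_i)$, and so is the projective variety of eligible $W$. By Borel's fixed point theorem we may assume that $W$ is invariant too. The torus acts on the $\eb_i$ by distinct characters, so $W=\bigoplus\eb_i\otimes B_i'$ with $B_i'\supseteq B_i$. Taking $a=\sum\eb_i$, which is a product tensor, we find a subspace $S\subseteq\bigcap B_i'$ of dimension $\alpha$. Let $\rho_i$ be the rank of $S\to B/B_i$. Then $\dim(W/\Pi)\ge\sum\rho_i$.

For fixed $S$, the subspaces $B_i$ that give rank $\rho_i$ form a set of codimension $(\alpha-\rho_i)(\delta_i-\rho_i)$ in their Grassmannian. Since $S$ has $\alpha(v-\alpha)$ parameters and $(B_i)$ is generic,
\begin{equation}\label{eq:schubert} \sum_i(\alpha-\rho_i)(\delta_i-\rho_i)\le\alpha(v-\alpha). \end{equation}

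In case~\ref{exa}, $\alpha-\rho_i\ge\alpha-\delta_i\ge2\eta v$. So~\eqref{eq:schubert} gives $\codim W\le\sum(\delta_i-\rho_i)\le(v-\alpha)/(2\eta)$.

In case~\ref{exb} we may assume $\alpha>0$. An index with $\rho_i<(1-\eta)\min\{\alpha,\delta_i\}$ contributes at least $\eta^2\alpha\delta_i$ to~\eqref{eq:schubert}, so the $\delta_i$ of such indices sum to at most $v/\eta^2$. Every other index satisfies
\[ \rho_i\ge(1-\eta)\frac{\alpha\delta_i}{\max\{\alpha,\delta_i\}}\ge\frac{1-\eta}{1-2\eta}\cdot\frac{\alpha\delta_i}{v}\ge(1+\eta)\frac{\alpha\delta_i}{v}. \]
Summing over these indices proves~\ref{exb}.
\end{proof}

\begin{lemma}\label{lem:fine}
A rich configuration with $|\ep(\ZZ)|\ge v^2$ is good.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:medium} we may assume $|\ep(\ZZ)|<\Delta$. Let $\ZZ$ consist of $s$ $B$-fibers and a configuration $\YY$ of other tiles. Put $R=-\ep(\YY)=sv-\ep(\ZZ)$. Richness gives $R\ge hv^2/200\ge\Delta$, so $\YY$ is independent. In particular the sum $\Pi$ is generically direct; let $\omega\le hv$ be its codimension. The span of $\YY$ contains $\Pi\otimes C$, so $R\le\omega w$. Together with richness, these bounds show that
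\begin{equation}\label{eq:small} \frac{\Delta}{R},\quad\frac{\omega}{R},\quad\frac{vw}{R},\quad\frac{v}{\omega}\qquad\text{are all }O(1/M). \end{equation}

\emph{Step 1: pack $\YY$ into part of $C$.} Let $w_2$ be the largest integer with $w_2\le w-4$ and $w_2\omega\le R-\Delta$. Then
\begin{equation}\label{eq:w2} w_2\omega\ge R-\Delta-4\omega=(1-O(1/M))R. \end{equation}
Write $C=C_1\oplus C_2$ with $\dim C_2=w_2$, and give every tile of $\YY$ home $1$. The resulting configuration in $A\otimes B\otimes C_1$ has excess $w_2\omega-R\le-\Delta$, so it is independent by Lemma~\ref{lem:medium}. Fix a generic such position, and let $Y$ be the span of $\YY$ in $A\otimes B\otimes C$. Then $\codim Y=R$, Lemma~\ref{lem:expand} applies to $\Pi$, and
\[ \Pi\otimes C\subseteq Y\subseteq\Pi\otimes C+A\otimes B\otimes C_1. \]

\emph{Step 2: if $\Lambda\supseteq Y$ meets a generic $B$-fiber in dimension $\alpha$, then $\dim(\Lambda/Y)\ge\alpha R/v$.} Take a generic basis $c_1,\dots,c_w$ of $C$, and put $W_j=\{y\in A\otimes B:y\otimes c_j\in\Lambda\}$. Each $W_j$ satisfies the hypothesis of Lemma~\ref{lem:expand}, and $\Lambda\supseteq\bigoplus W_j\otimes c_j$. If $\alpha\ge(1-2\eta)v$, then by~\eqref{eq:small}
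\[ \codim\Lambda\le\frac{w(v-\alpha)}{2\eta}\le\frac{v-\alpha}{v}\,R, \]
as required. Otherwise project to $((A\otimes B)/\Pi)\otimes(C/C_1)$. This kills $Y$, and $c_1,\dots,c_{w_2}$ become a basis of $C/C_1$. By~\eqref{eq:small} and~\eqref{eq:w2},
\[ \dim(\Lambda/Y)\ge\sum_{j\le w_2}\dim(W_j/\Pi)\ge(1+\eta)(1-O(1/M))\frac{\alpha}{v}R\ge\frac{\alpha}{v}R. \]

\emph{Step 3: add the $B$-fibers.} Let $F_j$ be the sum of $Y$ and $j$ generic $B$-fibers, and let $\alpha_j$ be the dimension in which a further generic $B$-fiber meets $F_j$. The $\alpha_j$ are nondecreasing and lie in $[0,v]$. So among any $v+1$ consecutive indices there is one with $\alpha_j=\alpha_{j+1}$.

For such $j$, Lemma~\ref{lem:stat} gives a fixed subspace $\Lambda$ with $Y\subseteq\Lambda\subseteq F_j$, such that a generic $B$-fiber meets $F_j$ only inside $\Lambda$. The images of the $j$ fibers modulo $\Lambda$ are therefore independent, each of dimension $v-\alpha_j$. By Step 2,
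\[ \dim(F_j/Y)\ge\frac{\alpha_j}{v}\,R+\Big(1-\frac{\alpha_j}{v}\Big)jv\ge\min\{R,jv\}. \]
If $\ep(\ZZ)=sv-R\le-v^2$, choose such a $j$ in $[s,s+v]$. Then $jv\le R$, so $\ZZ$ is independent. If $\ep(\ZZ)\ge v^2$, choose it in $[s-v,s]$. Then $jv\ge R$, so $\ZZ$ is spanning.
\end{proof}

\section{From Tiles to Rank: Proof of Theorem~\ref{thm:main}}\label{sec:main}
The statement to be proved is: \textit{if $q_1\cdots q_{n-1}\ge Knq_n$ and $|kd-N|<d$, then the configuration $\mathcal T$ of $k$ tangent spaces is good.}

\begin{proof}
Put $L=100M$, and let $K$ be sufficiently large in terms of $L$. Write $v_0=q_{n-1}$ and $w_0=q_n$. The hypothesis reads $h\ge Knw_0/v_0$. In particular $h\ge K$, so $e\ge2$ and Lemma~\ref{lem:gadget} applies. Note also that $e\le h$ and $e+v_0\le nv_0$.

\emph{Two easy cases.} Suppose $d\ge10w_0$. Concavity of the logarithm gives $N\ge w_0^{(d-1)/(w_0-1)}\ge w_0^{d/w_0}$. Hence $w_0\le N^{1/10}$ and $d/w_0\le\log_2N$. As $N\ge K$, it follows that $N\ge200d^3$, and Proposition~\ref{prop:cubic} applies. From now on $d<10w_0$. Since $d\ge\log_2N$ this forces $w_0\ge4$, and it gives
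\begin{equation}\label{eq:k} k\ge hv_0/10-1\ge Knd/100-1. \end{equation}

Suppose next that $v_0<L$. Then the window of Lemma~\ref{lem:medium} satisfies $d\le\Delta\le4000Lnd$. By~\eqref{eq:k} we can form $\mathcal T^\pm$ with $t=2\Delta$, and Lemmas~\ref{lem:medium} and~\ref{lem:absorb} finish the proof. From now on $v_0\ge L$.

\emph{The scales.} Let $J\ge1$ be least with $v_0/2^J\le h/L$. For $0\le j\le J$, a block has \emph{level} $j$ if $v$ and $w$ are $v_0/2^j$ and $w_0/2^j$, each rounded up or down. We have $v_0/2^J\ge\frac12\min\{v_0,h/L\}\ge L/2$. So at every level $v\ge\frac13\min\{v_0,h/L\}\ge M$, and the ratios $v/v_0$ and $w/w_0$ agree within one percent. It follows that $1+e/v\le4Ln$, and
\begin{equation}\label{eq:room}
\frac{(e+v)(e+v+w)}{hv^2}\le\frac{4Ln\,(4Ln+2w_0/v_0)}{h}\le\frac{16L^2n^2}{h}+\frac{8L}{K}\le\frac1{L^2}.
\end{equation}
The last step holds for large $K$ because $h\ge\max\{K,2^{n-2}\}$. In particular $e+v+w\le hv/L^2$.

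For a tile configuration on one of these blocks, let $\beta$, $\gamma$ and $\nu$ count the tiles with $\dim Q=1$, with $\dim P=1$, and with $\dim P>1$, respectively. Each count involves three types. Call the configuration \emph{admissible} if
\begin{equation}\label{eq:adm} \beta\ge\frac{hv_0}{11}\cdot\frac{w}{w_0}-9,\qquad\gamma\ge\frac{hv}{11}-9,\qquad\nu\le\frac{hv}{2M}+9. \end{equation}
This implies $\beta,\gamma\ge hv/12$ and $\nu\le hv/M$.

\emph{Quartering.} Let $\ZZ$ be admissible at level $j<J$. Cut it along $B$ into two nearly equal pieces, and then cut each of these along $C$ in the same way. The four quarters have level $j+1$, and every cut has ratios in $[1/3,2/3]$.

The quarters are admissible. Indeed, a cut along $B$ preserves $\beta$, and scales $\gamma$ and $\nu$ by its ratio up to an error of $3$. A cut along $C$ preserves $\gamma$ and $\nu$, and scales $\beta$ up to an error of $3$. Since $\frac23\cdot9+3=9$, the inequalities~\eqref{eq:adm} persist.

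The quarters are also rich. A tangent space or cross leaves a fiber in the piece that is not its home. So each piece of the first cut has at least $\beta/3-2$ members that are $B$-fibers, and at least $\gamma/3-3$ members with $\dim P=1$. Each quarter then has at least $\beta/9-2$ members that are $B$-fibers, and at least $\gamma/9-3$ that are $C$-fibers. Both numbers exceed $hv/150\ge hv'/100$, where $v'$ is the quarter's value of $v$. The other conditions of Definition~\ref{def:rich} follow from~\eqref{eq:room} and~\eqref{eq:adm}.

\emph{The induction.} Give each block the threshold $\lambda=hv/(4M)$. We show by downward induction on $j<J$ that
\begin{equation}\label{eq:claim} \text{every admissible $\ZZ$ at level $j$ with $|\ep(\ZZ)|\ge\lambda$ is good.} \end{equation}
By Lemma~\ref{lem:cut} and~\eqref{eq:room}, the excess of each quarter $\YY$ of $\ZZ$ has the sign of $\ep(\ZZ)$, and
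\[ |\ep(\YY)|\ge\frac\lambda9-80(e+v+w)\ge\frac{hv}{40M}. \]
So it suffices to show that each quarter is good.

If $j+1=J$, then $v'\le2h/L=h/(50M)$. Hence $|\ep(\YY)|\ge v'^2$, and Lemma~\ref{lem:fine} applies.

If $j+1<J$, let $\lambda'$ be the threshold of the quarter. When $|\ep(\YY)|\ge\lambda'$, the inductive hypothesis applies directly. Otherwise use Lemma~\ref{lem:cross} to form $\YY^\pm$ with $t=\lceil2\lambda'\rceil$; there are enough fibers because $\YY$ is rich. Replacing a $B$-fiber and a $C$-fiber by a cross or a tangent space changes none of $\beta,\gamma,\nu$, so $\YY^\pm$ are admissible. By~\eqref{eq:shift}, $\ep(\YY^-)\le-\lambda'$ and $\ep(\YY^+)\ge\lambda'$. By induction $\YY^-$ is independent and $\YY^+$ is spanning, so $\YY$ is good by Lemma~\ref{lem:absorb}. This proves~\eqref{eq:claim}.

\emph{Conclusion.} At level $0$, \eqref{eq:room} gives $|\ep(\mathcal T)|<d\le\lambda$. Use Lemma~\ref{lem:gadget} to form $\mathcal T^\pm$ with $t=\lceil2\lambda\rceil$. By~\eqref{eq:k}, at least $k-5t\ge hv_0/11$ tangent spaces are left, so $\mathcal T^\pm$ are admissible. By~\eqref{eq:shift} and~\eqref{eq:claim}, $\mathcal T^-$ is independent and $\mathcal T^+$ is spanning. Lemma~\ref{lem:absorb} shows that $\mathcal T$ is good.
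\end{proof}

The sums of $k$ product tensors are dense in $V$ exactly when $\tset(\mm)=V$ generically. This gives the assertion about rank in Theorem~\ref{thm:main}.

\section{From Rank to Uniqueness: Proof of Theorem~\ref{thm:ident}}\label{sec:unique}
Massarenti and Mella~\cite{MM24} proved the following. Let $X\subset\mathbb P^{N-1}$ be an irreducible nondegenerate variety of dimension $d-1$ with nondegenerate Gauss map. If $(k+1)d\le N$ and $k+1$ generic affine tangent spaces of $X$ are independent, then $X$ is $k$-identifiable. The variety of product tensors is smooth and nonlinear, so its Gauss map is nondegenerate. Part~\ref{ida} thus follows from Theorem~\ref{thm:main}.

By the same result and Proposition~\ref{prop:cubic}, part~\ref{idb} comes down to the following: \textit{if $N\ge50d^4$ and $1\le N-kd\le d$, the format is $k$-identifiable.} We use a form of the Hessian criterion of~\cite{CC02,COV14}.

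\begin{proof}
Let $T^2(x)$ be the span of the product tensors that differ from $x$ in at most two factors. Its dimension is at most $d^2/2$. A functional $f$ vanishing on $T(x)$ has a Hessian at $x$. This is a symmetric form on $\bigoplus_i\cset^{q_i}/\cset x^i$ with zero diagonal blocks, and the space $\mathcal H$ of all such forms is dual to $T^2(x)/T(x)$.

Let $H$ have maximum rank in $\mathcal H$. Then every $H'\in\mathcal H$ vanishes on $\ker H\times\ker H$, since otherwise some $H+\tau H'$ would have larger rank. So each vector of $\ker H$ lies in a single summand, and hence all of $\ker H$ does. The forms of maximum rank make up an irreducible set, so one summand, say the $i$th, serves for all of them.

\emph{A Hessian of maximum rank.} Let $\ZZ$ consist of $k$ tangent spaces. Form $\ZZ^\pm$ with $t=9d^3$, leaving $T(x_1)$ untouched. As in Proposition~\ref{prop:cubic}, $\ZZ^-$ is independent and $\ZZ^+$ is spanning. We use the notation in the proof of Lemma~\ref{lem:absorb}. Adding $\dim T^2(x_1)$ members of each type to $\ZZ^-$ raises its excess by at most $3d^3$. So by Lemma~\ref{lem:coarse}\ref{coa}, $T^2(x_1)$ meets the span of the other members trivially. Thus $T^2(x_1)/T(x_1)$ embeds in $U$, and a generic $f\in U^*$ has a Hessian of maximum rank at $x_1$.

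Here $u>t$, so~\eqref{eq:concave} gives $\dim E_S\ge|S|+1$ for nonempty $S$. In particular each $E_j$ has dimension $2$. Lov\'asz's theorem on generic hyperplanes~\cite{Lov77} says that, for generic $f$, the dimension of $\sum_j(E_j\cap\ker f)$ is the minimum of $\sum_{S\in\mathcal S}(\dim E_S-1)$ over partitions $\mathcal S$ of $[t]$. So the $t$ lines $E_j\cap\ker f$ are independent.

Adjoining these lines to the copies of $\Gamma^-$ gives a limit of positions of $\ZZ$ whose span has dimension $kd$ and is killed by $f$. Nearby spans are killed by nearby functionals, and maximum rank is an open condition. Therefore, for generic $x_1,\dots,x_k$, some functional vanishing on $\sum T(x_r)$ has a Hessian of maximum rank at $x_1$. By symmetry the same holds at each $x_r$.

\emph{Uniqueness.} The sum map on $k$-tuples of product tensors is generically an immersion. So a generic point $p$ of the closure of its image is smooth, every decomposition of $p$ is a generic tuple, and the map is locally invertible at each of them.

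Let $p=\sum x_r=\sum y_r$. For small $\tau$, the point $p+\tau y_1$ has the same tangent space as $p$, namely $\sum T(y_r)=\sum T(x_r)$. It also has a decomposition $\sum x_r(\tau)$ with $x_r(0)=x_r$. Hence every $f$ that vanishes on $\sum T(x_r)$ vanishes on each $T(x_r(\tau))$. Differentiating shows that $\dot x_r(0)$, taken modulo $x_r$, is in the kernel of the Hessian of every such $f$ at $x_r$. So it lies in the $i$th fiber through $x_r$. Since $y_1=\sum\dot x_r(0)$, we get $y_1^{-i}\in\Span\{x_1^{-i},\dots,x_k^{-i}\}$.

The trisecant lemma~\cite{CC02} says that the span of $k$ generic points of an irreducible nondegenerate variety of codimension at least $k$ contains no other point of the variety. With the $i$th factor deleted, the product tensors have codimension at least $N/q_i-d\ge N/d+N/d^2-d\ge k$. So $y_1^{-i}$ is proportional to some $x_r^{-i}$, and likewise for every $y_s^{-i}$. Both lists are linearly independent, so they agree up to order and scale. Linear independence then determines the $i$th factors as well.
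\end{proof}

\section{Motivation}\label{sec:motivation}
Let $X_1,\dots,X_n$ be observables, with $X_i$ taking $q_i$ values, which are independent given a hidden variable with $k$ values. Let $\pi$ be the law of the hidden variable, and $\mm_i^j$ the law of $X_i$ given the value $j$. The joint law is $\hset(\mm)\pi$. It has $N-1$ degrees of freedom, and the model has $kd-1$ parameters.

Up to an overall scale, these models are Zariski dense among $k$-tuples of product tensors, so our theorems hold for almost all of them. For a format as in Theorem~\ref{thm:main}, almost every model is determined by its statistics up to finitely many alternatives if and only if $kd\le N$. Almost every model is determined up to relabeling if $(k+1)d\le N$, and already if $kd<N$ when $N\ge50d^4$. That counting parameters can give the wrong answer has been known since Goodman~\cite{Goo74}, whose example of three classes on four binary observables is the source of one of our absorbers.

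\paragraph{Connection to $\operatorname{rank}\hset(\mm)$.}
The usual route to identifiability asks for two disjoint sets of observables whose Hadamard Extensions both have full column rank~\cite{AMR09,GS21,GJMRS23}. This forces $k\le\sqrt N$, and Gordon and Schulman~\cite{GS21} remark that it is unknown whether two such sets are necessary. For generic models of the formats above, Theorem~\ref{thm:ident} shows that the true limit is $N/d$.

Rank conditions do have advantages that our results lack. Those of Kruskal~\cite{Kru77} and of Lovitz and Petrov~\cite{LP23} apply to individual models, with $k\le d/2$, and Sivan~\cite{Siv26} has given a polynomial-time algorithm under them. Our theorems are about generic models and supply no algorithm.

\paragraph{Earlier work on $\dim\tset(\mm)$.}
For $n=3$, Strassen~\cite{Str83} found the generic rank under divisibility assumptions and discovered the exceptions $(3,q,q)$. Lickteig~\cite{Lic85} settled the formats $(q,q,q)$. Catalisano, Geramita and Gimigliano~\cite{CGG11} settled the binary formats. Abo, Ottaviani and Peterson~\cite{AOP09} treated $k\le6$ and the unbalanced formats, and for equal alphabets they left only a short interval of values of $k$. Chiantini, Ottaviani and Vannieuwenhoven~\cite{COV14} verified their conjecture by computer for $N\le15000$.

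The closest general result is that of Blomenhofer and Casarotti~\cite{BC23}. It applies to every format and leaves undecided about $2d$ values of $k$ around $N/d$, which are the values that determine the generic rank. Theorem~\ref{thm:main} removes this interval. We know of no earlier theorem that does so for a set of formats of positive density.

The formats not covered here are of two kinds: those in which $q_1\cdots q_{n-2}$ is bounded, and those within a factor $O(n)$ of being unbalanced. All the known exceptions are of these kinds.

\end{document}
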